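# No Single Temperature Fits a Long Tail: Provable Benefits of Temperature Individualization in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust contrastive loss behind iSogCLR (Qiu et al., 2023) gives every anchor its own temperature. Experiments suggest that it gives frequent semantics high temperatures and rare semantics low ones, and that this helps on long-tailed data. In this paper, we prove both statements at the global optimum. We allow any augmentation graph whose classes are internally well connected and whose positive pairs leave their class with probability at most $\phi$. Under explicit conditions on the class frequencies, a linear probe on any minimizer has error $O(\phi^2\log(1/\pi_{\min}))$ on *every* class, where $\pi_{\min}$ is the smallest frequency. Most anchors in a class of frequency $\pi$ receive inverse temperature $\log(\rho/\pi)-\log\log(\rho/\pi)+O(1)$, where $\rho$ is the KL radius. We then construct such a graph on which *every* global temperature fails: any linear probe has error at least $1/2$ on a quarter of the classes. This needs only an imbalance ratio polynomial in $1/\phi$. Individualized temperatures tolerate a ratio of $\exp(\Omega(\phi^{-1/4}))$. With nonnegative features they tolerate $\exp(\Omega(1/\phi))$, which is optimal for a bounded radius.

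## 1 Introduction

Contrastive learning (CL) pulls two views of an image together and pushes other images away. The push is distributed over the negatives by a softmax with temperature $\tau$. A small $\tau$ separates similar samples but can break up a semantic class. A large $\tau$ keeps classes together but may fail to tell them apart. Wang & Liu (2021) called this the uniformity-tolerance dilemma.

Qiu et al. (2023) argued that on long-tailed data the dilemma should be resolved separately for each anchor. They used distributionally robust optimization (DRO) to define a *robust global contrastive loss* (RGCL). Each anchor reweights its negatives within a KL ball of radius $\rho$, and its temperature arises from the Lagrange multiplier of that constraint. They proved that their algorithm, iSogCLR, finds a stationary point. They supported its effect on the representation, which they named *semantics harmonizing*, by an informal argument and by experiments.

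This leaves two basic questions open. Do the learned temperatures track semantic frequency when the encoder is optimized too? Can they achieve anything that a perfectly tuned global temperature cannot? We answer yes to both. Our contributions are as follows.

- We prove that every minimizer of RGCL concentrates each class and separates every pair of classes, including exponentially rare ones (Theorem 1).
- We determine the learned inverse temperatures up to an additive constant (Theorem 1).
- We construct data on which RGCL has vanishing worst-class error, while every global temperature has worst-class error at least $1/2$ (Theorem 2).

The table compares the imbalance ratios $\pi_{\max}/\pi_{\min}$ that the two approaches tolerate as $\phi\to0$. It assumes constant within-class connectivity, $\pi_{\max}\in[\phi/4,\phi]$ and $\rho\le1$.

| Temperature | Features | Succeeds on all graphs up to | Fails on some graph at |
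|---|---|---|---|
| Best global | nonnegative | $\Omega(1/\phi)$ | $\phi^{-O(1)}$ |
| Individualized | nonnegative | $\exp(\Omega(1/\phi))$ | $\exp(O(1/\phi))$ |
| Best global | signed | not studied | $\phi^{-O(1)}$ |
| Individualized | signed | $\exp(\Omega(\phi^{-1/4}))$ | $\exp(O(1/\phi))$ |

## 2 Related Work

**Optimizing $\tau$ in CL.** Temperatures have been scheduled (Kukleva et al., 2023), predicted by a network (Qiu et al., 2024), and adapted to samples or pairs (Sheludzko et al., 2026; Duka et al., 2026). The downstream gains in these works are empirical. We know of no earlier proof that individualized temperatures yield better representations than every global one.

**Downstream Guarantees.** HaoChen et al. (2021) introduced augmentation graphs and bounded the average linear-probe error of a spectral loss. HaoChen et al. (2022) added an assumption of within-class expansion, and our data model is of this kind. For the softmax loss, Wang & Isola (2020) identified alignment and uniformity, and Parulekar et al. (2023) proved cluster preservation for restricted function classes. Neither treats individualized temperatures.

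**Class Imbalance.** Fang et al. (2021) found minority collapse in the unconstrained features model. Maity et al. (2023) used a block model to show that CL can pull underrepresented groups toward similar ones. Kini et al. (2024) showed that nonnegative features give orthogonal classes in supervised CL. Closest in technique are Nguyen et al. (2026), who reduce imbalanced CL to a convex program over Gram matrices by passing to class means. We borrow both the convex formulation and the averaging step. In the last two works positive pairs never cross classes, and it is this crossing that makes rare classes hard here.

**Distributionally Robust Optimization.** The dual form of RGCL follows Qi et al. (2022), and Wu et al. (2023) also interpret CL through DRO. The same per-anchor entropy constraint sets the bandwidths of stochastic neighbor embedding (Hinton & Roweis, 2002; Van Assel et al., 2023). There it acts on fixed input distances, whereas here the distances are learned.

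## 3 Preliminaries

Let $\mathcal X$ be a finite set of augmented samples. Positive pairs follow a symmetric distribution $w$ on $\mathcal X\times\mathcal X$ with marginal $p>0$. Write $W(x,y)=w(x,y)/p(x)$. The set $\mathcal X$ is partitioned into latent classes, and class $c$ has frequency $\pi_c=p(c)$. We write $\mathbb E$ for expectation under $p$ and $\mathbb E_c$ for expectation under $p(\cdot\mid c)$.

**Assumption 1.** There are $\phi,\gamma\in(0,1]$ such that, for every class $c$:

1. $W(x,\mathcal X\setminus c)\le\phi$ for all $x\in c$;
2. $\frac12\sum_{x,y\in c}w(x,y)(g(x)-g(y))^2\ge\gamma\,\pi_c\operatorname{Var}_c(g)$ for all $g:c\to\mathbb R$.

**Remark:** The second condition is a spectral gap inside each class. Nothing is assumed about where the crossing pairs go.

An *encoder* $f$ maps $\mathcal X$ to unit vectors in a Euclidean space of any finite dimension. Its Gram matrix is $G_{xy}=\langle f(x),f(y)\rangle$. We minimize either over all encoders (*signed* features, as in Qiu et al., 2023) or over those with nonnegative coordinates (*nonnegative* features, as after a ReLU). In both cases the Gram matrices form a compact convex set.

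With negatives drawn from $p$, the global contrastive loss (Yuan et al., 2022) and RGCL take the population forms

$$
\mathcal L_\tau=\mathbb E_x\,\tau\log\mathbb E_y e^{G_{xy}/\tau}-\sum_{x,y}w(x,y)G_{xy},
\qquad
\mathcal L_{\rm RGCL}=\mathbb E_x R(G_{x\cdot})-\sum_{x,y}w(x,y)G_{xy}.
$$

For a radius $\rho>0$ and a floor $\tau_0>0$, the function $R$ is

$$
R(u)=\max_{\mathrm{KL}(Q\|p)\le\rho}\big\{\mathbb E_Qu-\tau_0\mathrm{KL}(Q\|p)\big\}
=\min_{\tau\ge\tau_0}\big\{\tau\log\mathbb Ee^{u/\tau}+(\tau-\tau_0)\rho\big\}. \tag{1}
$$

The second equality is the duality of Qiu et al. (2023). For $u=G_{x\cdot}$, the minimizing $\tau$ is the *individualized temperature* $\tau_x$. The unique maximizer is

$$
Q_x(y)=p(y)e^{(G_{xy}-\theta_x)/\tau_x},\qquad \theta_x=\tau_x\log\mathbb E_ye^{G_{xy}/\tau_x}.
$$

If $\tau_x>\tau_0$, then $\mathrm{KL}(Q_x\|p)=\rho$, and $Q_x$ maximizes $\mathbb E_QG_{x\cdot}$ over the KL ball. For $\mathcal L_\tau$ we use the same notation with $\tau_x=\tau$. Both losses are convex and differentiable in $G$, with gradient $p(x)Q_x(y)-w(x,y)$.

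Let $m_c=\mathbb E_cf$ and $V_c=\mathbb E_c\|f-m_c\|^2=1-\|m_c\|^2$. A *linear probe* predicts the class with the largest of a family of affine functions of $f(x)$, breaking ties in a fixed order. The rule that picks the nearest class mean is one example.

## 4 What Individualized Temperatures Learn

We first state the guarantee for RGCL and then explain the mechanism. The proof is in Appendix A.

### 4.1 Recovery and the Temperature Law

Suppose $15\pi_{\max}\le\rho\le1$. Let $q_c>\pi_c$ solve $\mathrm{kl}(q_c\|\pi_c)=\rho$, where $\mathrm{kl}$ is the binary KL divergence. This is the largest weight that a distribution in the KL ball can put on class $c$. Appendix A shows that

$$
\frac{\rho}{\log(\rho/\pi_c)}\le q_c\le\min\Big\{\rho,\ \frac{4\rho}{\log(\rho/\pi_c)}\Big\}. \tag{2}
$$

Put $L=\log(1/\pi_{\min})$ and $\delta=\phi+\phi^2/\gamma^2$. Define the noise level

$$
\varepsilon=\begin{cases}\delta&\text{for nonnegative features},\\ \sqrt{\delta+\pi_{\max}}+q_{\max}^2&\text{for signed features}.\end{cases}
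$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Suppose that Assumption 1 holds and*

$$
15\pi_{\max}\le\rho\le1,\qquad \tau_0\le\frac1{4L},\qquad \frac{\varepsilon}{c_0}\le q_c\le\frac\gamma4\quad\text{for all }c.
$$

*Then every minimizer of $\mathcal L_{\rm RGCL}$ satisfies the following, for all classes $b\ne c$.*

1. *(Tolerance) $V_c\le8\phi^2/\gamma^2$.*
2. *(Separation) $\|m_b-m_c\|^2\ge1/(4L)$.*
3. *(Worst-class error) The nearest-mean probe errs on at most a fraction $128\phi^2L/\gamma^2$ of class $c$.*
4. *(Temperature law) For all $x\in c$ outside a fraction $C\varepsilon/q_c$ of the class,*

$$
\Big|\frac1{\tau_x}-\Big(\log\frac\rho{\pi_c}-\log\log\frac\rho{\pi_c}\Big)\Big|\le7 .
$$

**Remark:** Fix $\gamma$, let $\phi$ be small, and take $\tau_0\le1/(4L)$. By (2), the hypotheses hold in each of the following regimes, for a small constant $\kappa>0$.

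- **(a)** Nonnegative features, $\rho=\gamma/4$, $\pi_{\max}\le\gamma/60$ and $L\le\kappa/\phi$.
- **(b)** Signed features, $\rho=\phi^{1/4}$, $\pi_{\max}\le\phi$ and $L\le\kappa\phi^{-1/4}$.
- **(c)** Either type of features, *any* fixed $\rho\in(0,1]$, $\pi_{\max}\le\phi$ and $L\le\kappa\log^2(1/\phi)$.

The frequencies are otherwise arbitrary, and the error is $O(\phi)$ throughout. By (c), polynomial imbalance requires no tuning of $\rho$.

### 4.2 An Intuitive Explanation

Consider the softmax weight that an anchor puts on its own class. This weight measures how hard the class pushes on itself and on anything close to it. If it exceeds the connectivity $\gamma$, the class can break apart. If it is below the crossing probability $\phi$, the class cannot repel a neighbor to which it is linked. It should therefore lie between $\phi$ and $\gamma$ for every class.

For nearly orthogonal classes, a global temperature gives class $c$ a weight of about $\pi_ce^{1/\tau}$. This is *linear* in the frequency, so only a narrow range of frequencies fits in the window. Under RGCL, we show that a typical anchor spends nearly all of its KL budget on its own class. Its weight is then about $q_c\approx\rho/\log(\rho/\pi_c)$, which depends only *logarithmically* on the frequency. Solving $\pi_ce^{1/\tau}=q_c$ for $\tau$ gives the temperature law.

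## 5 Limits of a Global Temperature

We next show that no global temperature can match Theorem 1, even if it is selected using the labels. The proofs are in Appendix B.

**Theorem 2.** *Let $\phi$ be sufficiently small and let $0<\pi_T\le\phi^{140}$. There is a distribution satisfying Assumption 1 with $\gamma=1/3$, $\pi_{\max}\in[\phi/4,\phi/2]$ and $\pi_{\min}=\pi_T$, on which the following hold for both types of features.*

1. *For every $\tau>0$, every minimizer of $\mathcal L_\tau$ and every linear probe, at least a quarter of the classes have error at least $1/2$.*
2. *If $\log(\phi/\pi_T)>1+\rho/\phi$, the same is true for every minimizer of $\mathcal L_{\rm RGCL}$.*

**Remark:** Take $\pi_T=\phi^{140}$. By regime (c), RGCL has error $O(\phi^2\log(1/\phi))$ on every class of this distribution. Every global temperature has class-balanced error at least $1/8$. At high temperatures, pairs of rare classes get identical embeddings. At low temperatures, pairs of frequent classes become symmetric about a common mean. Part 2 shows that the range $L=O(1/\phi)$ in regime (a) is optimal up to a constant.

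Imbalance is essential to this failure, at least for nonnegative features.

**Proposition 1.** *Consider nonnegative features under Assumption 1, with $\pi_{\max}\le\gamma/12$. Suppose that $\pi_{\max}/\pi_{\min}\le c_0\gamma/\delta$ and $\log(1/\pi_{\max})\le c_0/\delta$. Define $\tau$ by $\pi_{\max}e^{1/\tau}=\gamma/4$. Then every minimizer of $\mathcal L_\tau$ satisfies parts 1–3 of Theorem 1.*

## 6 Conclusion

We proved that RGCL learns temperatures determined by semantic frequency, and that it recovers long-tailed classes on data where every global temperature fails. Our results concern global minimizers of the unimodal population loss, with unrestricted encoders. They do not cover training dynamics or a fixed small dimension, and the constants are not optimized. For signed features, a gap remains between $\phi^{-1/4}$ and $\phi^{-1}$ in the logarithm of the tolerated imbalance.

## A Analysis of Individualized Temperatures

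Assume the hypotheses of Theorem 1 and fix a minimizer $f$. The letter $C$ denotes absolute constants that do not depend on $c_0$.

**The weights $q_c$.** By data processing, $Q(c)\le q_c$ for every $Q$ in the KL ball. Put $\ell_c=\log(q_c/\pi_c)\le L$ and $\Lambda_c=\log(\rho/\pi_c)$. For $q>\pi$ we have $-q\le(1-q)\log\frac{1-q}{1-\pi}\le0$. Hence

$$
q_c(\ell_c-1)\le\rho\le q_c\ell_c. \tag{3}
$$

It follows that $\ell_ce^{\ell_c}\ge15>2e^2$, so $\ell_c\ge2$. Taking logarithms in (3) gives $\ell_c+\log(\ell_c-1)\le\Lambda_c\le\ell_c+\log\ell_c$. Therefore $\Lambda_c/2\le\ell_c\le\Lambda_c$, which together with (3) proves (2). These bounds also give

$$
0\le\ell_c-(\Lambda_c-\log\Lambda_c)\le\log4. \tag{4}
$$

**Notation.** Let $m=\mathbb Ef$. For $x\in c$, define

$$
\mu_x=\langle f(x),m\rangle,\quad s_x=\langle f(x),m_c\rangle,\quad t_x=Q_x(c),\quad o_x=\sum_{y\notin c}Q_x(y)G_{xy},\quad e_x=\mathbb E_{Q_x}G_{x\cdot}.
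$$

Note that $\mathbb E_c(1-s_x)=V_c$. Jensen's inequality, the bound $G\le1$ and the identity $e_x=\theta_x+\tau_x\mathrm{KL}(Q_x\|p)$ give, for every class $b$,

$$
\mu_x\le\theta_x\le e_x\le t_x+o_x,
\qquad
\langle f(x),m_b\rangle-\theta_x\le\tau_x\log\frac{Q_x(b)}{\pi_b}\le1-\theta_x. \tag{5}
$$

The ratio $Q_x(y)/p(y)$ increases with $G_{xy}$. So for every nonempty set $S$,

$$
\mathbb E_{Q_x}[G_{x\cdot}\mid S]\ge\mathbb E[G_{x\cdot}\mid S]. \tag{6}
$$

The first two lemmas modify one class at a time. Their error terms are proportional to $\pi_c$, which is what lets us handle very rare classes.

**Lemma 1.** *$V_c\le8\phi^2/\gamma^2$ for every class $c$.*

*Proof.* Let $P$ be the operator that replaces a function on $c$ by its $p$-mean over $c$ and leaves it unchanged elsewhere. Then $R(Pu)\le R(u)$. Indeed, given $Q$, redistribute its mass on $c$ in proportion to $p$. The result $Q'$ has no larger divergence from $p$, and $\mathbb E_{Q'}u=\mathbb E_QPu$.

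Let $\tilde G$ be the Gram matrix obtained by replacing $f$ with $m_c$ on $c$. Its row $x$ is $PG_{x\cdot}$ for $x\notin c$. For $x\in c$, it is the mean of the rows $PG_{x'\cdot}$ over $x'\in c$. By convexity, $\mathbb E_xR(\tilde G_{x\cdot})\le\mathbb E_xR(G_{x\cdot})$.

Now append a coordinate equal to $\sqrt{V_c}$ on $c$ and to $0$ elsewhere. This gives a feasible Gram matrix $G'=\tilde G+V_c\mathbf 1_{c\times c}$. The maximizer in (1) for a row of $G'$ puts mass at most $q_c$ on $c$. Hence

$$
\mathbb E_xR(G'_{x\cdot})\le\mathbb E_xR(G_{x\cdot})+\pi_cq_cV_c.
$$

By Assumption 1, the alignment term $\sum wG$ increases by

$$
\sum_{x,y\in c}w(x,y)(1-G_{xy})+2\sum_{x\in c,\,y\notin c}w(x,y)\langle m_c-f(x),f(y)\rangle\ \ge\ \pi_c\big(\gamma V_c-2\phi\sqrt{V_c}\big).
$$

Optimality gives $(\gamma-q_c)V_c\le2\phi\sqrt{V_c}$. The claim follows from $q_c\le\gamma/4$. ∎

**Lemma 2.** *Let $\|v\|\le1$, with $v=0$ in the nonnegative case. For every class $c$,*

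$$
\sum_{x\in c,\,y\notin c}\big(p(x)Q_x(y)+p(y)Q_y(x)\big)\big(G_{xy}-\langle v,f(y)\rangle\big)\le4\delta\pi_c. \tag{7}
$$

*Proof.* Map all of $c$ to $(v,\sqrt{1-\|v\|^2})$, and map every other $y$ to $(f(y),0)$. The derivative of the loss from $G$ toward this feasible Gram matrix is nonnegative. So the left side of (7) is at most

$$
\sum_{x,y\in c}\big(p(x)Q_x(y)-w(x,y)\big)(1-G_{xy})+2\sum_{x\in c,\,y\notin c}w(x,y)\big(G_{xy}-\langle v,f(y)\rangle\big).
$$

By (6), the first sum is at most $\pi_c\mathbb E_c[t_x(1-s_x)]\le\pi_cq_cV_c$. The second term is at most $4\phi\pi_c$. Apply Lemma 1. ∎

With signed features, positive and negative terms in (7) could cancel. The next lemma bounds this cancellation.

**Lemma 3.** *For every class $c$, $\mathbb E_co_x\le C\varepsilon$. If $S$ is the complement of a union of at most two classes, then $\mathbb E[G_{x\cdot}\mid S]\ge-C\varepsilon$ for every $x$.*

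*Proof.* For nonnegative features, both claims follow from $G\ge0$ and (7). Consider signed features, and abbreviate $q=q_{\max}$, $\pi=\pi_{\max}$ and $\eta=\delta+\pi$. Let $\lambda$ be the largest eigenvalue of $\Sigma=\mathbb E ff^\top$.

*Step 1: an averaged inequality.* Let $\nu_y$ and $\sigma_y^2$ be the mean and variance of $G_{y\cdot}$ under $p$, conditioned on lying outside the class of $y$. Then $|\nu_y-\mu_y|\le2\pi$. By (6), we can write $o_y=(1-t_y)(\nu_y+h_y)$ with $h_y\ge0$.

Summing (7) over $c$ with $v=0$ gives $\mathbb Eo_y\le2\delta$. Since $\mathbb E\mu_y=\|m\|^2$ and $\mathbb E|\mu_y|\le\sqrt\lambda\|m\|$, we obtain

$$
\|m\|^2+\tfrac34\mathbb Eh_y\le2\eta+q\sqrt\lambda\|m\|\le2\eta+q^2\lambda+\tfrac14\|m\|^2.
$$

Therefore

$$
\|m\|^2+\mathbb Eh_y\le3(\eta+q^2\lambda). \tag{8}
$$

*Step 2: the mean $m$ is small.* Tilting a distribution by $e^{\beta G_{y\cdot}}$ with $0\le\beta\le1$ changes each probability by a factor in $[e^{-2},e^2]$. Write $\operatorname{Var}_\beta$ for the variance of $G_{y\cdot}$ under this tilt of $p$. If $\tau_y>1$, the KL constraint is active, so

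$$
\rho=\int_0^{1/\tau_y}\beta\operatorname{Var}_\beta\,d\beta\le\frac{e^2\lambda}{2\tau_y^2}.
$$

Thus $\tau_y\le T:=\max\{1,2\sqrt{\lambda/\rho}\}$ for all $y$.

Similarly, $h_y$ is the integral over $\beta\in[0,1/\tau_y]$ of the tilted variance outside the class of $y$. So $h_y\ge\sigma_y^2/(e^2T)$. With (8), this gives

$$
\lambda^2\le\operatorname{tr}\Sigma^2=\mathbb E_{x,y}G_{xy}^2\le\mathbb E\sigma_y^2+\|m\|^2+5\pi\le CT(\eta+q^2\lambda).
$$

Suppose $T>1$. Then $\lambda>\rho/4$, and dividing by $\lambda T$ gives

$$
\rho/4<\lambda/T\le C(4\varepsilon^2/\rho+\varepsilon).
$$

This is impossible for small $c_0$, because $\varepsilon\le c_0\rho$. Hence $T=1$ and $\lambda\le C\varepsilon$. By (8),

$$
\|m\|\le C\varepsilon,\qquad\mathbb Eh_y\le C\varepsilon^2,\qquad\tau_y\le1\ \text{ for all }y. \tag{9}
$$

The second claim of the lemma follows, since $\mathbb E[G_{x\cdot}\mid S]\ge-(\|m\|+2\pi)/(1-2\pi)$.

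*Step 3: the contribution of other anchors.* Put $D_y=\theta_y-\mu_y\ge0$. For $y$ in class $b$,

$$
\theta_y=\tau_y\log\mathbb E\big[e^{G_{y\cdot}/\tau_y}\mid\mathcal X\setminus b\big]+\tau_y\log\frac{1-\pi_b}{1-t_y}\le\nu_y+h_y+2\tau_yq.
$$

So $D_y\le h_y+2\pi+2\tau_yq$.

Let $z=G_{xy}-\mu_y$ and $r=Q_y(x)/p(x)=e^{(z-D_y)/\tau_y}$. The product $(1-r)z$ is positive only when $0<z<D_y$. Therefore

$$
(1-r)z\le\min\{D_y,\,D_y^2/\tau_y\}\le16q^2+2h_y+4\pi.
$$

For the last inequality, use the second entry of the minimum when $D_y\le4\tau_yq$, and the first entry otherwise. Averaging and applying (9),

$$
\frac1{\pi_c}\sum_{x\in c,\,y\notin c}p(y)Q_y(x)(G_{xy}-\mu_y)\ge\langle m_c-m,\ m-\pi_cm_c\rangle-C\varepsilon\ge-C\varepsilon.
$$

Now (7) with $v=m$ gives $\mathbb E_co_x\le4\delta+\|m\|+C\varepsilon$. This is at most $C\varepsilon$, because $\delta\le\varepsilon$. ∎

We can now show that anchors spend their KL budget on their own class. Define the defect $\xi_x=(1-s_x)+|o_x|+\varepsilon$.

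**Lemma 4.** *For every class $c$, $\mathbb E_c\xi_x\le C\varepsilon$. Moreover, $t_x\ge q_c-C\xi_x$ for all $x\in c$.*

*Proof.* By (6) and Lemma 3, $o_x\ge-C\varepsilon$ for every $x$. The first claim then follows from Lemmas 1 and 3.

Suppose $\tau_x>\tau_0$. The distribution $q_c\,p(\cdot\mid c)+(1-q_c)\,p(\cdot\mid\mathcal X\setminus c)$ lies in the KL ball. Comparing it with $Q_x$ and using Lemma 3 gives $e_x\ge q_cs_x-C\varepsilon$.

Suppose instead that $\tau_x=\tau_0$. Then (5) gives $e_x\ge\theta_x\ge s_x-\tau_0\ell_c\ge s_x-1/4$.

In both cases $e_x\ge q_c-(1-s_x)-C\varepsilon$. Finally, $t_x\ge e_x-o_x$ by (5). ∎

**Lemma 5.** *Let $b\ne c$ with $\pi_b\ge\pi_c$. Suppose some $x\in c$ satisfies $\|f(x)-m_c\|^2\le2V_c$ and $\sum_{y\in b}Q_x(y)G_{xy}\le t_x/6$. Then*

$$
\|m_b-m_c\|^2\ge\min\{1/2,\tau_x\}-20\delta.
$$

*Proof.* Let $z=\langle f(x),m_b\rangle$. If $z\ge1/2$, then (6) gives $Q_x(b)\le t_x/3$. Applying (5) to $b$ and to $c$,

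$$
z-\theta_x\le\tau_x\log\frac{t_x}{3\pi_c}\le1-\theta_x-\tau_x.
$$

So $1-z\ge\min\{1/2,\tau_x\}$ in all cases. On the other hand, Lemma 1 gives

$$
2(1-z)=\|f(x)-m_b\|^2+V_b\le2\|m_b-m_c\|^2+4V_c+V_b\le2\|m_b-m_c\|^2+40\delta.
$$

Combining the two bounds proves the lemma. ∎

**Proof of Theorem 1.** Part 1 is Lemma 1.

Call $x\in c$ *good* if $\xi_x\le c_1q_c$, where $c_1$ is a small absolute constant. By Lemma 4 and Markov's inequality, all but a fraction $C\varepsilon/(c_1q_c)$ of the class is good. By (5), (6) and Lemmas 3 and 4, we can fix $c_1$ so that every good $x$ satisfies

$$
t_x\ge q_c/2,\qquad\theta_x\ge-q_c,\qquad s_x-\theta_x\ge1-2q_c,
$$

and also, for every $b\neq c$,

$$
\sum_{y\in b}Q_x(y)G_{xy}\le o_x+C\varepsilon\le t_x/6.
$$

For good $x$ we have $\ell_c-1\le\log(t_x/\pi_c)\le\ell_c$. So (5) yields

$$
\frac{\ell_c-1}{1+q_c}\le\frac1{\tau_x}\le\frac{\ell_c}{1-2q_c}. \tag{10}
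$$

By (3) and $q_c\le1/4$, the left side is at least $\ell_c-2$. The right side is at most $\ell_c+4q_c\ell_c\le\ell_c+5$. Together with (4), this proves part 4.

Choose $c_0$ so small that more than half of every class is good. By Markov's inequality, some good $x\in c$ then has $\|f(x)-m_c\|^2\le2V_c$. By (10), $\tau_x\ge1/(2\ell_c)$. Also $\delta\le c_0q_c\le2c_0/\ell_c$. For $\pi_b\ge\pi_c$ and small $c_0$, Lemma 5 therefore gives $\|m_b-m_c\|^2\ge1/(4\ell_c)\ge1/(4L)$. This proves part 2.

The nearest-mean probe can thus err on $x\in c$ only if $\|f(x)-m_c\|^2\ge1/(16L)$. Markov's inequality and part 1 give part 3. ∎

## B Analysis of Global Temperatures

### B.1 The Hard Distribution

Let $k=\lceil21\log(1/\phi)\rceil$ and $J=\lceil1/\phi\rceil$. There are $J$ pairs of *tail* classes and $J$ pairs of *head* classes. We call the two classes of a pair *twins*. A tail class is a single point of mass $\pi_T$. A head class is a uniformly weighted copy of $\{\pm1\}^k$, of total mass $\pi_H=1/(2J)-\pi_T\in[\phi/4,\phi/2]$.

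With probability $\phi$, the positive of $x$ is uniform in the twin class. Otherwise a tail point stays where it is. To define the transitions inside a head class, let

$$
N_a(x,y)=\prod_{i=1}^k\frac{1+ax_iy_i}2,\qquad\mathcal D=a\,\partial_a,\qquad A=N_{1/2},\qquad B=(\mathcal D-1)^2N_a\big|_{a=1/2}.
$$

Inside each head class, set $W=A-\phi B$. On a character $\chi_S(x)=\prod_{i\in S}x_i$ of degree $j=|S|$, the kernel $N_a$ has eigenvalue $a^j$. So $A-\phi B$ has eigenvalue

$$
W_j=2^{-j}\big(1-\phi(j-1)^2\big).
$$

In particular, its rows sum to $1-\phi$.

For $0\le a\le2^{-1/2}$, the Leibniz rule gives $|\mathcal D^rN_a|\le(3k)^rN_a$ entrywise. Since $\phi k^2\to0$, the kernel $W$ is nonnegative for small $\phi$. The within-class spectral gap is $W_0-\max_{j\ge1}W_j=1/2-\phi\ge1/3$. Thus Assumption 1 holds.

**Remark:** These positive pairs can be produced by two independent augmentations of one image. Put $M=(1-\phi-\phi(\mathcal D-1)^2)^{1/2}N_a$ at $a=2^{-1/2}$. The binomial series and the Leibniz bound show that $M\ge0$, and $M^2+\phi A=A-\phi B$. With probability $1-2\phi$, let the image be a uniform point of the pair, augmented by the normalized kernel $M$. Otherwise let it consist of independent uniform points from the two twins, augmented by picking one at random and applying $N_a$. Tail pairs use the same construction with identity kernels.

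### B.2 Proof of Theorem 2

**Lemma 6.** *Consider either loss, and let $b,c$ be tail twins. If $Q_b(c)<\phi$ for every encoder, then every minimizer has $f(b)=f(c)$.*

*Proof.* Average an optimal Gram matrix with its image under the swap of $b$ and $c$. The result is optimal and has the same entry $G_{bc}$. It also satisfies $G_{by}=G_{cy}$ for all other $y$. Replacing $f(c)$ by $f(b)$ then changes only $G_{bc}$ and $G_{cb}$, which become $1$. The derivative of the loss in this direction is $2\pi_T(1-G_{bc})(Q_b(c)-\phi)$. It must be nonnegative, so $G_{bc}=1$. ∎

**Lemma 7.** *Let $\tau\le1/(3k)$ and let $f$ minimize $\mathcal L_\tau$. For each head pair there is a vector $\bar m$ such that $f(x)+f(-x)=2\bar m$ for all $x$ in both twins.*

*Proof.* Let $\mathcal C$ be the set of positive semidefinite matrices with unit diagonal. In the nonnegative case, also require nonnegative entries. This set contains all feasible Gram matrices.

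The loss is strictly convex on $\mathcal C$, because log-sum-exp is strictly convex modulo constants and each row has a fixed diagonal entry. Its unique minimizer is therefore *invariant* under the symmetries of $w$. These include sign changes and coordinate permutations of any one cube, swaps of twins, and permutations of the head pairs.

Let $\mathcal C_0\subset\mathcal C$ consist of the invariant matrices whose head pairs have the form

$$
G_{xy}=\begin{cases}1-\alpha+\alpha\langle x,y\rangle/k&\text{within a class},\\ 1-\alpha&\text{between twins},\end{cases} \tag{11}
$$

for some $\alpha\in[0,1]$. This set is compact and convex. Let $G^*$ minimize $\mathcal L_\tau$ on $\mathcal C_0$. We will show that $G^*$ is the minimizer on all of $\mathcal C$.

*Step 1: locating $G^*$.* For $G\in\mathcal C_0$, a head anchor $x$ has $Q_x=tN_a(x,\cdot)$ on its own class, where $t=t_x$ and $a=\tanh(\alpha/(k\tau))$.

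Let $A_x=A(x,\cdot)$, viewed as a distribution on $\mathcal X$. The kernel $B$ fixes constants and annihilates degree one, so (11) gives $\sum_yW(x,y)G_{xy}=\mathbb E_{A_x}G_{x\cdot}$. The contribution of $x$ to $\mathcal L_\tau/\tau$ is therefore

$$
\log\mathbb Ee^{G_{x\cdot}/\tau}-\mathbb E_{A_x}G_{x\cdot}/\tau=\mathrm{KL}(A_x\|Q_x)-\mathrm{KL}(A_x\|p).
$$

The last term does not depend on $G$. The contribution of a tail anchor is at least $-\mathrm{KL}(W(x,\cdot)\|p)\ge\log\pi_T$.

Define $G^\circ\in\mathcal C_0$ by taking $\alpha=\frac12k\tau\log3$, merging all tail twins, and making different pairs orthogonal. Its tail anchors contribute at most $0$. Its head anchors have $a=1/2$, and

$$
\mathrm{KL}(A_x\|Q_x)=\log\frac1t\le\frac1t-1\le\Big(\frac34\Big)^{k/2}+\frac{(3/2)^ke^{-1/\tau}}{\pi_H}\le2\phi^3.
$$

The two summands account for the twin and for all other classes. Since $\mathcal L_\tau(G^*)\le\mathcal L_\tau(G^\circ)$, the parameters $t$ and $a$ of $G^*$ satisfy

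$$
\mathrm{KL}(A_x\|Q_x)=\log\frac1t+k\,\mathrm{kl}\Big(\frac34\,\Big\|\,\frac{1+a}2\Big)\le2\phi^3+\frac{\pi_T}{\pi_H}\log\frac1{\pi_T}\le3\phi^3.
$$

So $t\ge1-3\phi^3$, and Pinsker's inequality gives $|2a-1|\le2\sqrt{6\phi^3/k}$. Let $t'\le1-t$ be the weight that a head anchor puts on its twin. For small $\phi$,

$$
t'<\phi,\qquad ta^j>2^{-j}(1-\phi)\ge W_j\quad(2\le j\le k). \tag{12}
$$

*Step 2: $G^*$ is optimal on $\mathcal C$.* Take any invariant $G\in\mathcal C$ and realize it by an encoder. On a head class $b$ with twin $c$, expand that encoder as $\sum_S\hat f_b(S)\chi_S$.

By invariance under sign changes, the vectors $\hat f_b(S)$ are mutually orthogonal. Those with $S\ne\emptyset$ are also orthogonal to all features outside $b$. By invariance under the swap, $m_b-m_c$ is orthogonal to $m_b+m_c$ and to all features outside the pair. Put

$$
g_j=\sum_{|S|=j}\|\hat f_b(S)\|^2,\qquad g_-=\tfrac14\|m_b-m_c\|^2.
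$$

In every head pair, delete the components of degree at least two and replace both means by their midpoint. Restore unit norms with one new coordinate shared by the pair. The resulting matrix $G^\flat$ agrees with $G$ outside the head-pair blocks and is entrywise at least $G$. It has the form (11), so it lies in $\mathcal C_0$. Hence $\langle\nabla\mathcal L_\tau(G^*),G^\flat-G^*\rangle\ge0$.

Within a head class, $G-G^\flat$ equals $\sum_{|S|\ge2}\|\hat f_b(S)\|^2(\chi_S(x)\chi_S(y)-1)$. Between twins it equals $-2g_--\sum_{j\ge2}g_j$. By (12),

$$
\langle\nabla\mathcal L_\tau(G^*),G-G^\flat\rangle=2J\pi_H\Big[\sum_{j\ge2}g_j\big(ta^j-W_j+1-t-t'\big)+2g_-(\phi-t')\Big]\ge0.
$$

Adding the two inequalities and using convexity gives $\mathcal L_\tau(G)\ge\mathcal L_\tau(G^*)$. The minimizer on $\mathcal C$ is invariant, so it equals $G^*$.

*Step 3: nonnegative features.* In this case we must check that a nonnegative encoder realizes $G^*$. Setting the entries between different pairs to zero stays in $\mathcal C$ and does not increase the loss. So these entries vanish in $G^*$, and each pair can use its own coordinates.

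A tail pair is realized in the nonnegative quadrant of the plane. For a head pair, $a\le3/4$ gives $\alpha\le k\tau\le1/3$. Use one coordinate equal to $\sqrt{1-3\alpha}$. For each twin and each $i\le k$, add two coordinates. They equal $\sqrt{\alpha/(2k)}\,(1+x_i,1-x_i)$ on that twin and $\sqrt{\alpha/(2k)}\,(1,1)$ on the other. This realizes (11).

For both types of features, every minimizer therefore has Gram matrix $G^*$. By (11), all inner products among the vectors $(f(x)+f(-x))/2$ of a head pair equal $1-\alpha$. These vectors must coincide. ∎

**Proof of Theorem 2.** Suppose first that $\tau>1/(3k)$. Since $k\le22\log(1/\phi)$, tail twins satisfy $Q_b(c)\le\pi_Te^{2/\tau}\le\phi^{140-132}<\phi$. By Lemma 6 they coincide, so one class in each tail pair has error $1$.

Suppose next that $\tau\le1/(3k)$. The decision regions of a linear probe are convex and disjoint. If the probe is correct on more than half of a head class, it is correct on some pair $x,-x$. By Lemma 7, the region of that class then contains $\bar m$. This cannot hold for both twins, so one class in each head pair has error at least $1/2$.

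In either case, at least $J$ of the $4J$ classes have error at least $1/2$. This proves part 1.

For part 2, $Q_b(c)\ge\phi$ would imply $\rho\ge\mathrm{kl}(\phi\|\pi_T)\ge\phi(\log(\phi/\pi_T)-1)$, contrary to the hypothesis. So Lemma 6 applies to every tail pair. ∎

### B.3 Proof of Proposition 1

Here $1\le1/\tau\le\log(1/\pi_{\max})\le L$. Redefine $q_c=\pi_ce^{1/\tau}\le\gamma/4$. The hypotheses give $\delta\le c_0\tau$ and $\delta\le4c_0q_c$.

For nonnegative features $\theta_x\ge0$, so $Q_x(c)\le q_c$ for every encoder. The proofs of Lemmas 1, 2 and 5 therefore apply with $R(u)=\max_Q\{\mathbb E_Qu-\tau\mathrm{KL}(Q\|p)\}$. In particular, part 1 holds and $\mathbb E_c[(1-s_x)+o_x]\le12\delta$.

By Markov's inequality, some $x\in c$ has both $(1-s_x)+o_x\le36\delta$ and $\|f(x)-m_c\|^2\le2V_c$. The inequality $e^z\le1+ze^z$ gives

$$
3/4\le1-t_x\le e^{-\theta_x/\tau}+o_x/\tau.
$$

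For small $c_0$, this implies $e^{-\theta_x/\tau}\ge2/3$. Then (5) gives $t_x\ge\frac23q_ce^{-36\delta/\tau}\ge q_c/2\ge6o_x$.

Since $G\ge0$, we have $\sum_{y\in b}Q_x(y)G_{xy}\le o_x\le t_x/6$ for every $b\ne c$. Whenever $\pi_b\ge\pi_c$, Lemma 5 yields $\|m_b-m_c\|^2\ge\tau/2-20\delta\ge1/(4L)$. This is part 2, and part 3 follows as in Theorem 1. ∎
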